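\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\lin}{\ell_{\rm in}}
\newcommand{\argmin}{\operatorname*{argmin}}

\title{A Short Proof of the Coverage and Regret Guarantees for
Decision-Aware Online Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction sets can guide sequential decisions when predicted probabilities are unreliable.
Wang, Zhou, and Dobriban proposed Decision-Aware Online Conformal Prediction (DCP) for this purpose.
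They established long-run coverage, an oracle inequality, regret bounds against the Bayes-optimal action for two versions of the method, and a bound for hedging between the versions.
We give a shorter, self-contained proof of this set of guarantees.
The bounds for the two versions are cases of one inequality, because the plug-in risk is the robust objective of the empty set.
One splitting of the error sum gives coverage with both immediate and delayed labels.
The hedging bound needs no second-order analysis.
No assumption is added, and two constants improve.
The oracle inequality by itself already had a two-line proof, which we do not shorten.
\end{abstract}

\tableofcontents

\section{Introduction}

The output of a classifier is often used to choose an action before the outcome is known.
When this happens repeatedly on a changing data stream, the predicted probabilities may drift from the truth, and acting on them directly can be expensive.
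One remedy is to form a set of plausible outcomes and to choose an action that does well across that set.

\citet{wzd2026}, henceforth WZD, develop this approach in their method DCP.
It builds several candidate sets at each round, attaches a robust action to each, and chooses among them with a surrogate for the loss.
The version DCP[$J$] uses the plug-in risk as its surrogate, the version DCP[$V$] uses the robust value, and AdaHedge combines the two.

WZD state their main result in several parts, in their Section~4.
The parts are a coverage bound, an oracle inequality among the candidate actions, regret bounds against the Bayes-optimal action, and a bound for the combined procedure.
Their analysis treats the two surrogates by separate arguments.
It cites earlier work for coverage and for hedging, and adds a two-stage argument for coverage with delayed labels.

We prove all of these parts, with the same or smaller constants, and make three simplifications.
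First, the plug-in risk equals the robust objective of the empty set, so it needs no analysis of its own.
Second, we bound the sum of the coverage errors directly, without first bounding the controller state.
Delayed labels then require no extra step.
Third, Hoeffding's bound on the mixability gap is enough for the hedging guarantee, and it replaces the variance analysis behind the cited theorem.
The proofs, in Appendix~\ref{app:proofs}, invoke no result from WZD or from the online learning literature.
Their only analytic tools are Taylor's theorem and the monotonicity of power means.

The simplification is of the guarantee as a whole.
If the main result is taken to be only the oracle inequality, Proposition~1 of WZD, then we have no simpler proof than theirs.
That inequality is one application of the selection rule, and we include the same argument for completeness.

\subsection{Related Work}

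{\bf Decisions from prediction sets.}
In the offline setting, \citet{kiyani2025} study the minimax action over a prediction set, and \citet{wd2026} add a charge for outcomes outside the set.
The labelwise objective, the algorithm, and the error measures used below are due to WZD.
So is the two-sided bound \eqref{eq:envelope}, including its validity for empty sets.
Our observation is that this bound also contains their results for DCP[$J$].

{\bf Online conformal prediction.}
The idea that a large enough offset forces coverage goes back to \citet{gibbs2021}; see also \citet{angelopoulos2023}.
For a fixed delay, \citet[Corollary~1]{wh2024} have a bound of the same form as \eqref{eq:coverage}, and \citet{elhalabi2026} analyze an interleaved update.
The closest arguments to ours are the excursion argument in Proposition~9 of WZD and the proof of Proposition~B.15 of \citet{tu2026}.
The latter bounds a virtual level by going back to the last round at which the working level was below one.
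We use the same device, for weighted batches and any order of arrival.

{\bf Hedging.}
AdaHedge is due to \citet{derooij2014}.
From their analysis we take the comparison of the regret with twice the cumulative mixability gap, which builds on \citet{kalnishkan2005}, and the idea of telescoping a square.
They recall the bound of \citet{hoeffding1963} for a fixed learning rate, but use Bernstein's bound for AdaHedge to obtain a data-dependent result that DCP does not need.
Returning to Hoeffding's bound is a small step that may be familiar to specialists.
\citet{orabona2019} gives another short analysis, whose leading constant is too large to recover the statement of WZD.

\section{Problem setup}

\subsection{Online loss minimization}

The label space $\Y$ and the action space $\A$ are finite and nonempty.
At round $t$, the learner has predicted probabilities $\widehat p_t$ and scores $s_t(y)\in[0,1]$.
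It outputs a set $C_t\subseteq\Y$ and an action $a_t$, and then incurs the loss $\ell(a_t,Y_t)$ and the coverage error $e_t=\1\{Y_t\notin C_t\}$.
The target error rate is $\alpha\in(0,1)$.

We take $0\le\ell\le1$.
Rescaling the loss does not change the procedures of WZD, so for losses in $[0,\ell_{\max}]$ every cumulative loss bound below is multiplied by $\ell_{\max}$.

\subsection{Actions from prediction sets}

Let $\lin(C,a)=\max_{y\in C}\ell(a,y)$, with $\lin(\emptyset,a)=0$.
For a pair $\theta=(C,m)$, consisting of a set $C\subseteq\Y$ and masses $m\in[0,1]^{\Y}$, the \emph{robust objective} is
\[
U(\theta,a)=\lin(C,a)+\sum_{y\notin C}m_y\,[\ell(a,y)-\lin(C,a)]_+ .
\]
The \emph{plug-in risk} $\widehat r_t(a)=\sum_y\widehat p_t(y)\ell(a,y)$ is a special case:
\begin{equation}
\widehat r_t(a)=U\bigl((\emptyset,\widehat p_t),a\bigr).
\label{eq:empty}
\end{equation}

\section{Decision-aware online conformal prediction}

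\subsection{Algorithm}

DCP uses a nonempty finite grid $\B$ of levels, a step size $\eta_b>0$, and an offset starting at $b_1=0$.
Round $t$ has four steps.
\begin{enumerate}
\item For each $\beta\in\B$, compute a threshold $q_t(\beta)\in[0,1]$ and masses $\widehat m_t(\beta)\in[0,1]^{\Y}$. Put
$C_{t,\beta}=\{y:s_t(y)\le q_t(\beta)+b_t\}$ and $\theta_{t,\beta}=(C_{t,\beta},\widehat m_t(\beta))$.
\item Choose the candidate actions $a_{t,\beta}\in\argmin_{a\in\A}U(\theta_{t,\beta},a)$.
\item For a real-valued surrogate $J_t$, choose $\beta_t\in\argmin_{\beta\in\B}J_t(\beta)$. Output $C_t=C_{t,\beta_t}$ and $a_t=a_{t,\beta_t}$.
\item Once the label is known, set $b_{t+1}=b_t+\eta_b(e_t-\alpha)$.
\end{enumerate}
The surrogate of DCP[$J$] is $\widehat r_t(a_{t,\beta})$, and that of DCP[$V$] is $V_t(\beta)=U(\theta_{t,\beta},a_{t,\beta})$.
WZD take the thresholds to be empirical quantiles of past scores, and obtain the masses by correcting and projecting $\widehat p_t$.
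These choices, and their rules for ties, play no role in the proofs, so we leave them arbitrary.

\subsection{Label delays and several predictions per round}

More generally, a round may issue finitely many predictions $i$, all using the current offset, with weights $v_i\ge0$ that sum to one.
A prediction is \emph{pending} until its label is processed, at which point $\eta_bv_i(e_i-\alpha)$ is added to the offset.
Let $P$ bound the total pending weight at all times, including just after a round is issued.
Let $\bar e_t$ be the weighted average of the errors of round $t$.
With one prediction per round and immediate feedback, $P=1$ and $\bar e_t=e_t$.

\subsection{Combining the two surrogates}

AdaHedge takes $K\ge2$ experts with losses $\lambda_t^k\in[0,1]$.
Write $L_t^k=\sum_{s\le t}\lambda_s^k$ and $L_t^*=\min_kL_t^k$.
Starting from $\Delta_0=0$, it uses the learning rate $\eta_t=(\ln K)/\Delta_{t-1}$ and the probability weights $w_t^k\propto\exp(-\eta_tL_{t-1}^k)$.
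It then computes
\[
h_t=\sum_kw_t^k\lambda_t^k,\qquad
\mu_t=-\frac1{\eta_t}\ln\sum_kw_t^ke^{-\eta_t\lambda_t^k},\qquad
\delta_t=h_t-\mu_t,\qquad
\Delta_t=\Delta_{t-1}+\delta_t .
\]
The quantity $\delta_t$ is the \emph{mixability gap}.
When $\Delta_{t-1}=0$, we have $\eta_t=\infty$, the weights are uniform on the minimizers of $L_{t-1}^k$, and $\mu_t=L_t^*-L_{t-1}^*$.

The combined procedure has $K=2$, and its experts are separate runs of DCP[$J$] and DCP[$V$].
It reports the sets of the first run and plays the action of run $k$ with probability $w_t^k$, using fresh randomization.
Its loss, averaged over this draw, is $h_t$.

\section{Theoretical analysis}

We now state the guarantees, in the order in which WZD introduce them.
All proofs are collected in Appendix~\ref{app:proofs}.
We begin with coverage, which holds on every data stream and for every surrogate.

\begin{proposition}[Coverage]
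\label{prop:coverage}
The offset always lies in $[-1-\eta_b\alpha P,\ 1+\eta_b(1-\alpha)P]$, and for every $T\ge1$,
\begin{equation}
\left|\frac1T\sum_{t=1}^T\bar e_t-\alpha\right|
\le\frac{1/\eta_b+P\max\{\alpha,1-\alpha\}}{T}.
\label{eq:coverage}
\end{equation}
\end{proposition}

For $P=1$, this is the coverage bound in Section~4 of WZD.
For general $P$, it strengthens their Proposition~9.
In place of $P$, their version of \eqref{eq:coverage} has $P+W_T$, where $W_T\in[0,P]$ is the weight still pending at the end.

\subsection{Decision loss regret}

Let $\G_t$ be the sigma-algebra of the information available before $Y_t$ is revealed.
We only need $\widehat p_t$ and the quantities in steps 1--3 to be $\G_t$-measurable.
Define
\[
p_t^*(y)=\mathbb P(Y_t=y\mid\G_t),\qquad
r_t(a)=\sum_yp_t^*(y)\ell(a,y),\qquad
R_t(\beta)=r_t(a_{t,\beta}).
\]
The error of the surrogate is measured by
\[
\omega_t=\max_{\beta\in\B}\{R_t(\beta)-J_t(\beta)\}-\min_{\beta\in\B}\{R_t(\beta)-J_t(\beta)\}.
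\]

\begin{proposition}[Oracle inequality; Proposition~1 of WZD]
\label{prop:oracle}
For any surrogate and any $\G_t$-measurable levels $\widetilde\beta_t\in\B$,
\[
\E\sum_{t=1}^T\{\ell(a_t,Y_t)-\ell(a_{t,\widetilde\beta_t},Y_t)\}\le\E\sum_{t=1}^T\omega_t .
\]
\end{proposition}

The next result bounds the cost of not knowing which surrogate is better.

\begin{proposition}[Regret of the combined procedure]
\label{prop:hedge}
With immediate feedback, AdaHedge satisfies, for every loss sequence,
\begin{equation}
\sum_{t=1}^Th_t-L_T^*\le1+\sqrt{1+T\ln K}\le\sqrt{T\ln K}+2 .
\label{eq:hedge}
\end{equation}
Hence, if $a_{t,\beta}$ and $\omega_t$ refer to one of the two runs and $\widetilde\beta_t$ is $\G_t$-measurable, the combined procedure satisfies
\begin{equation}
\E\sum_{t=1}^T\{h_t-\ell(a_{t,\widetilde\beta_t},Y_t)\}\le\E\sum_{t=1}^T\omega_t+\sqrt{T\ln2}+2 .
\label{eq:hedge-oracle}
\end{equation}
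\end{proposition}

This is Proposition~7 of WZD without its additive term $\frac43\ln2$.

For delayed labels, WZD analyze the construction of \citet{joulani2013}.
It divides the $T$ predictions among $Q$ copies of AdaHedge, each reused only after its previous losses have arrived.
If copy $j$ is used $n_j$ times, then \eqref{eq:hedge} bounds its regret against any fixed expert by $\sqrt{n_j\ln K}+2$.
By the Cauchy--Schwarz inequality, the total regret is at most $\sqrt{QT\ln K}+2Q$, which again implies their bound.

\subsection{Regret against the Bayes-optimal action}

Let $a_t^\star$ be a $\G_t$-measurable minimizer of $r_t$ over $\A$, and let $\Gamma_t=\min_\beta R_t(\beta)-r_t(a_t^\star)$.

\begin{corollary}[Corollary~1 of WZD]
\label{cor:bayes}
For any surrogate,
\[
\E\sum_{t=1}^T\{\ell(a_t,Y_t)-\ell(a_t^\star,Y_t)\}\le\E\sum_{t=1}^T(\omega_t+\Gamma_t).
\]
\end{corollary}

The two specific surrogates admit more explicit bounds.
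Put $\widehat\Gamma_t=\min_\beta\widehat r_t(a_{t,\beta})-\min_a\widehat r_t(a)$.
For $\theta=(C,m)$, define
\begin{gather*}
\kappa_t(\theta,a)=\sum_{y\in\Y}p_t^*(y)\,[\lin(C,a)-\ell(a,y)]_+,\\
\rho_t^-(\theta)=\sum_{y\notin C}[p_t^*(y)-m_y]_+,\qquad
\rho_t^+(\theta)=\sum_{y\notin C}[m_y-p_t^*(y)]_+ .
\end{gather*}
In these three quantities, we abbreviate the argument $\theta_{t,\beta}$ to $\beta$.

\begin{proposition}[Propositions~2 and~3 of WZD]
\label{prop:bayes}
DCP[$J$] satisfies
\begin{equation}
\E\sum_{t=1}^T\{\ell(a_t,Y_t)-\ell(a_t^\star,Y_t)\}
\le\E\sum_{t=1}^T\bigl(\widehat\Gamma_t+\|p_t^*-\widehat p_t\|_1\bigr),
\label{eq:J}
\end{equation}
and DCP[$V$] satisfies
\begin{equation}
\E\sum_{t=1}^T\{\ell(a_t,Y_t)-\ell(a_t^\star,Y_t)\}
\le\E\sum_{t=1}^T\Bigl[\rho_t^-(\beta_t)+\min_{\beta\in\B}\{\kappa_t(\beta,a_t^\star)+\rho_t^+(\beta)\}\Bigr].
\label{eq:V}
\end{equation}
For any surrogate and every $t$,
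\begin{equation}
\Gamma_t\le\min_{\beta\in\B}\{\kappa_t(\beta,a_t^\star)+\rho_t^-(\beta)+\rho_t^+(\beta)\}.
\label{eq:Gamma}
\end{equation}
\end{proposition}

The three bounds come from three substitutions into Lemma~\ref{lem:compare} in Appendix~\ref{app:bayes}.

\section{Discussion}

Table~\ref{tab:comparison} records which steps of the earlier analysis have been removed.
Two of the removals account for the better constants.
Bounding the offset first and the pending errors afterwards charges the pending weight twice, which produces $W_T$.
The term $\frac43\ln2$ comes from Bernstein's bound.

\begin{table}[ht]
\centering
\footnotesize
\caption{\footnotesize The earlier proofs, including the results they cite, and the present ones.}
\label{tab:comparison}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.17\linewidth}>{\raggedright\arraybackslash}p{0.45\linewidth}>{\raggedright\arraybackslash}p{0.28\linewidth}}
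\toprule
Guarantee & Earlier proof & Present proof\\
\midrule
Coverage &
A cited theorem for immediate feedback. With delays, an excursion argument for the offset, followed by an accounting of the pending errors. &
One splitting of the error sum.\\
\addlinespace
Oracle inequality &
The selection rule. &
Unchanged.\\
\addlinespace
Hedging &
A cited theorem, resting on the regret bound $2\Delta_T$, Bernstein's bound, the inequality $(3-x)e^x\le x^2/2+2x+3$, and a quadratic inequality involving the cumulative variance. &
The regret bound $2\Delta_T$, Hoeffding's bound, and one telescoping square.\\
\addlinespace
Bayes regret &
A two-sided bound for the robust objective. For the plug-in risk, a separate centering argument and a second error range, taken over all actions. &
The two-sided bound alone.\\
\bottomrule
\end{tabular}
\end{table}

In their experiments, WZD use a single copy of AdaHedge that is updated as delayed labels arrive.
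Neither their hedging bound nor ours covers that variant, and a guarantee for it would be useful.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:coverage}}

\begin{proof}
Fix any moment after the first round is issued.
Let $S$ be a set of issued predictions that contains all the processed ones.
We claim that
\begin{equation}
-1/\eta_b-\alpha P\le\sum_{i\in S}v_i(e_i-\alpha)\le1/\eta_b+(1-\alpha)P .
\label{eq:S}
\end{equation}
Consider the last round so far that was issued with an offset $b\le1$.
There is one, since the first round has $b=0$.
Split $S$ into three parts.
\begin{itemize}
\item The predictions processed before that round was issued all lie in $S$. They contribute $b/\eta_b\le1/\eta_b$.
\item The members of $S$ that were pending just after it was issued have total weight at most $P$. They contribute at most $(1-\alpha)P$.
\item The members of $S$ issued in later rounds had an offset above one. Their sets equal $\Y$, so they contribute at most zero.
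\end{itemize}
This gives the upper bound.
For the lower bound, use the last round issued with $b\ge-1$.
Later sets are empty, so the three parts contribute at least $-1/\eta_b$, $-\alpha P$, and zero.

Taking $S$ in \eqref{eq:S} to be the processed predictions bounds the offset.
Taking $S$ to be all predictions, just after round $T$ is issued, gives \eqref{eq:coverage}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:oracle} and Corollary~\ref{cor:bayes}}
\label{app:oracle}

\begin{proof}
Every $\G_t$-measurable action $a$ has $\E\,\ell(a,Y_t)=\E\,r_t(a)$, so it suffices to compare risks in one round.
Since $J_t(\beta_t)\le J_t(\beta)$ for every $\beta\in\B$,
\[
R_t(\beta_t)-R_t(\beta)\le(R_t-J_t)(\beta_t)-(R_t-J_t)(\beta)\le\omega_t .
\]
Take $\beta=\widetilde\beta_t$ for the proposition, and a minimizer of $R_t$ for the corollary.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hedge}}

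\begin{proof}
We first show that
\begin{equation}
0\le\delta_t\le1
\qquad\text{and}\qquad
8\Delta_{t-1}\delta_t\le\ln K .
\label{eq:gap}
\end{equation}
By induction, $\Delta_{t-1}\ge0$.
The losses are nonnegative, so $\mu_t\ge0$ and $\delta_t\le h_t\le1$.
If $\Delta_{t-1}=0$, then $\mu_t\le\lambda_t^k$ for every minimizer $k$ of $L_{t-1}^k$, so $\delta_t\ge0$.
Otherwise, let $g(u)=\ln\sum_kw_t^ke^{-u\lambda_t^k}$, so that $g(0)=0$ and $g'(0)=-h_t$.
The second derivative $g''(u)$ is the variance of $\lambda_t^k$ under weights proportional to $w_t^ke^{-u\lambda_t^k}$, and thus lies in $[0,1/4]$.
Taylor's theorem gives Hoeffding's bound $\delta_t=h_t+g(\eta_t)/\eta_t\in[0,\eta_t/8]$.
This proves \eqref{eq:gap}.

It follows that
\[
(2\Delta_t-1)^2-(2\Delta_{t-1}-1)^2=8\Delta_{t-1}\delta_t-4\delta_t(1-\delta_t)\le\ln K ,
\]
and summing gives $2\Delta_T\le1+\sqrt{1+T\ln K}$.

Next, let $F_t(\eta)=-\ln\bigl(K^{-1}\sum_ke^{-\eta L_t^k}\bigr)^{1/\eta}$, with $F_t(\infty)=L_t^*$.
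Power means are nondecreasing in their order, so $F_t$ is nonincreasing on $(0,\infty]$.
The definitions of $w_t$ and $\mu_t$, together with $\eta_{t+1}\le\eta_t$, give
\[
\mu_t=F_t(\eta_t)-F_{t-1}(\eta_t)\le F_t(\eta_{t+1})-F_{t-1}(\eta_t).
\]
Sum over $t$, use $F_0=0$, and keep only the best expert in the sum defining $F_T$:
\[
\sum_{t=1}^Th_t-\Delta_T=\sum_{t=1}^T\mu_t\le F_T(\eta_{T+1})\le L_T^*+\frac{\ln K}{\eta_{T+1}}=L_T^*+\Delta_T .
\]
The regret is therefore at most $2\Delta_T$, which proves \eqref{eq:hedge}.
For \eqref{eq:hedge-oracle}, bound $L_T^*$ by the loss of the chosen run, take expectations, and apply Proposition~\ref{prop:oracle} to that run.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bayes}}
\label{app:bayes}

\begin{lemma}[Comparing two actions]
\label{lem:compare}
For all pairs $\theta,\theta'$ and all actions $a,a'$,
\[
r_t(a)-r_t(a')\le\{U(\theta,a)-U(\theta',a')\}+\rho_t^-(\theta)+\rho_t^+(\theta')+\kappa_t(\theta',a').
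\]
\end{lemma}

\begin{proof}
Write $\theta=(C,m)$ and $M=\lin(C,a)$.
Average the identity
\[
\ell(a,y)+[M-\ell(a,y)]_+=M+[\ell(a,y)-M]_+
\]
under $p_t^*$.
Its last term vanishes for $y\in C$, so $r_t(a)+\kappa_t(\theta,a)=U((C,p_t^*),a)$.
The objective $U$ is affine in the masses outside $C$, with coefficients in $[0,1]$.
Hence
\begin{equation}
-\rho_t^-(\theta)\le U(\theta,a)-r_t(a)-\kappa_t(\theta,a)\le\rho_t^+(\theta).
\label{eq:envelope}
\end{equation}
Combine the left inequality at $(\theta,a)$ with the right inequality at $(\theta',a')$, and use $\kappa_t(\theta,a)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
As in Appendix~\ref{app:oracle}, it suffices to compare risks in one round.
Apply the lemma with $a'=a_t^\star$ and the following choices.
\begin{itemize}
\item For \eqref{eq:J}, take $a=a_t$ and $\theta=\theta'=(\emptyset,\widehat p_t)$.
By \eqref{eq:empty} and the selection rule of DCP[$J$], the term in braces is at most $\widehat\Gamma_t$.
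For this pair, $\kappa_t=0$ and $\rho_t^-+\rho_t^+=\|p_t^*-\widehat p_t\|_1$.
\item For \eqref{eq:V}, take $a=a_t$, $\theta=\theta_{t,\beta_t}$, and $\theta'=\theta_{t,\beta}$.
The term in braces is at most $V_t(\beta_t)-V_t(\beta)\le0$.
Minimize over $\beta$.
\item For \eqref{eq:Gamma}, take $a=a_{t,\beta}$ and $\theta=\theta'=\theta_{t,\beta}$.
The term in braces is at most zero, and the left side is at least $\Gamma_t$.
Minimize over $\beta$.\qedhere
\end{itemize}
\end{proof}

At $\theta=(\emptyset,\widehat p_t)$, both $\rho_t^-$ and $\rho_t^+$ equal $\frac12\|p_t^*-\widehat p_t\|_1$.
Thus \eqref{eq:envelope} also gives $|\widehat r_t(a)-r_t(a)|\le\frac12\|p_t^*-\widehat p_t\|_1$, and so $\omega_t\le\|p_t^*-\widehat p_t\|_1$ for DCP[$J$].
This is the surrogate validity bound in Proposition~5 of WZD.

\end{document}
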